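# Same Loss, More Latents than Words: A Sharpness Threshold for Transfer on Random Log-Linear Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models with the same optimal pre-training loss can differ downstream, and Liu, Xie, Li and Ma observed that the flatter ones do better. They proved this for the flattest model on one bracket language and asked for a more general theory. We give one for languages whose logits over $d$ words are a Gaussian random linear function of $n=d^\gamma$ latent variables, with $\gamma>1$. The latents may be correlated, provided that their variance is spread over many directions and that they take $\exp(d^{o(1)})$ values, with a law chosen independently of the linear map. A model is any normalized backbone followed by a head with one hidden layer. Linear probes on the output probabilities recover almost none of the latent vector.

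For ReLU heads of width at most $nd^{o(1)}$, we prove that a linear probe recovers almost all of it from *every* loss minimizer whose trace of Hessian is at most $d^{1/2-c}$, for any fixed $c>0$. The exponent is sharp: with an expressive backbone and width at least $2d$, some minimizer with trace $d^{1/2+o(1)}$ recovers almost none of it. For sparse latents and an expressive backbone, the flattest minimizers of width at least $2n$ lie polynomially below this threshold. With squared ReLU heads and $\gamma<2$, they transfer however large the width is. The proof is a compression argument in which words play the role of samples. We do not prove that SGD reaches the threshold.

## 1 Introduction

A language model is trained to predict words, but its features are then used for other tasks. Liu et al. [1] showed that the pre-training loss does not determine how useful these features are. They studied the *saturation regime*, where models output the true conditional probabilities. Among such models, those with a smaller trace of Hessian performed better downstream, and their features beat the conditional probabilities themselves.

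They also proved that SGD locally decreases this trace, and that the flattest model transfers on a Dyck-type language with squared loss. They left the general link between flatness and transfer open. The obstacle is that the usual arguments for flatness bound the gap between empirical and population loss, and in saturation there is no gap.

In this paper, we find a different gap that flatness controls. Predicting each of the $d$ words is one task, and a downstream task is a new one. When the language has $n\gg d$ latent variables, the pre-training tasks span a vanishing fraction of the possible linear tasks, so nothing in the loss asks the model to represent the rest. We show that a flat model must represent them anyway.

On random log-linear languages (Assumption 3.1), we prove the following.

- **A general bound.** For any normalized backbone, any width, and ReLU, ReLU-power or ReLU-gated heads, the linear probe error is bounded in terms of the sharpness and the error in the logits (Theorem 4.2).
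- **A sharp threshold.** At widths up to $nd^{o(1)}$, every saturated model that is polynomially flatter than the level of a *logit table* transfers. The logit table, which an expressive backbone can implement, stores the logits in its neurons and does not transfer (Theorem 4.3).
- **Transfer far from the optimum.** For sparse latents and expressive backbones, it suffices to be within a small polynomial factor of the least sharpness. For squared ReLU and $n\le d^{2-c}$, this holds at every width $m\ge 2n$ (Corollary 5.2).

Section 3 sets up the problem and builds saturated models with opposite downstream behavior. Section 4 gives the bound and the threshold, and Section 5 treats wide models. Proofs are in the appendices.

## 2 Related Work

**Understanding pre-trained representations.** Saunshi et al. [2] and Wei et al. [3] derive downstream guarantees from correct conditional probabilities. Later work derives identifiability and linear structure from accurate prediction [4, 5, 6]. Such arguments cannot separate two models with the same outputs. Multi-task guarantees based on task diversity [7, 8] need at least as many linear source tasks as feature dimensions, whereas we have $d\ll n$. Chen et al. [9] explain differences at equal loss through the closeness of task-specific minima, in a quadratic model.

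**Flatness in supervised learning.** Noisy SGD decreases the trace of Hessian near a manifold of minimizers [10]. The flattest interpolators generalize for low-rank recovery [11]. They also do so for certain multi-index models, even within a constant factor of the least sharpness [12]. In other settings they can memorize [13]. These results concern new inputs for the training task. Our first step balances two layers by AM–GM as in [1, 13], and the resulting exponent $2p/(p+1)$ and width scaling appear in [12]. Peng et al. [14] relate flatness to activation sparsity.

**Sparse features.** Our languages combine log-linear word models [15] with features in superposition [16]. Peng, Kleinberg and Garg [17] prove that near-optimal dictionaries recover the true atoms, when they have the true sparsity and a restricted isometry property. They also restate a result of Sitharam et al.: a generic dictionary cannot shrink by a constant factor unless the sparsity becomes comparable to the dimension. That result is the closest in spirit to our Lemma 4.1. The lemma allows approximation error and dictionaries larger than the true one, needs no conditioning of the learned dictionary, and concludes that the latents are linearly decodable. Its proof combines sample compression [18] with spectral sparsification [19].

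## 3 The Pre-training Loss Does Not Determine Transfer

### 3.1 Formulations

**Languages.** A context $x$, such as a masked sentence or a prefix, is drawn from a distribution on a finite set. Fix a constant $\beta>0$ and a finite set $\mathcal S$ of unit vectors in $\mathbb R^n$. Then draw $A\in\mathbb R^{d\times n}$ with independent $\mathcal N(0,1)$ entries. Each context has a latent vector $s(x)\in\mathcal S$, and the word to be predicted has distribution
$$\Pr(\cdot\mid x)=\operatorname{softmax}(\beta As(x)).$$
The map $s$ is arbitrary. It may encode the state of an automaton, the active topics, or the state of a parser.

The matrix $\Sigma=\mathbb E[ss^\top]$ has trace one. Let $\Lambda(J)$ be the sum of its $J$ largest eigenvalues, with $\Lambda(J)=1$ for $J\ge n$.

**Models.** A model of width $m$ has parameters $\theta=(\psi,(W_i,u_i)_{i\le m})$ and outputs
$$f_\theta(x)=\operatorname{softmax}\Big(\sum_{i=1}^m h_i(x)u_i\Big),\qquad h_i(x)=\sigma(W_i\phi_\psi(x)).$$
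The backbone $\phi_\psi$ is any network with $\|\phi_\psi(x)\|\ge1$. Normalizing its output, or appending a bias coordinate, ensures this.

The activation has *degree* $p\ge1$, meaning that wherever $\sigma\ne0$ it is differentiable and
$$\|\nabla\sigma\|^2\ge|\sigma|^{2-2/p}.$$
Thus $\mathrm{ReLU}^p$ has degree $p$, and the gated unit $\sigma(a,b)=a_+b$ has degree $2$. Throughout, $C$ denotes constants that depend only on $\beta$ and $p$, and also on $\gamma$ when Assumption 3.1 is in force.

**Sharpness.** A model is *saturated* if $f_\theta(x)=\Pr(\cdot\mid x)$ almost surely. Define
$$S(\theta)=\mathbb E_x\,\mathbb E_{y\sim f_\theta(x)}\|\nabla_\theta\log f_\theta(x)_y\|^2,\qquad \Psi(\theta)=S(\theta)^{1+1/p}\,m^{1-1/p}.$$
At a saturated, twice differentiable model, $S$ is the trace of Hessian of the cross-entropy loss, by the Bartlett identity [1]. Any convention for derivatives at kinks may be used. The normalized sharpness $\Psi$ removes the gain from duplicating neurons. For ReLU it equals $S^2$.

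**Downstream evaluation.** We measure how well a linear probe that reads at most $M$ neurons recovers the latents:
$$\operatorname{Err}_M(\theta)=\inf_V\ \mathbb E\min\{1,\|s(x)-Vh(x)\|^2\},$$
where $V\in\mathbb R^{n\times m}$ has at most $M$ nonzero columns. Write $\operatorname{Err}=\operatorname{Err}_m$. The zero probe has error $1$.

This error controls classification. For $w\sim\mathcal N(0,I_n)$, the signs of $\langle w,s\rangle$ and $\langle w,Vh\rangle$ differ with probability at most $\min\{1,\|s-Vh\|\}$. So a random halfspace of the latents is predicted from $M$ neurons with average error at most $\sqrt{\operatorname{Err}_M}$.

Our asymptotic statements let $d\to\infty$ under the following conditions. "With high probability" refers to the draw of $A$.

**Assumption 3.1.**

1. $n=d^{\gamma+o(1)}$ for a constant $\gamma>1$.
2. $\Lambda(\lceil nd^{-c}\rceil)\to0$ for every constant $c>0$.
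3. Either the law of $s(x)$ is independent of $A$ and $\log|\mathcal S|\le d^{o(1)}$, or $\log|\mathcal S|=o(\log^2d)$. In the second case the law may depend on $A$, and condition 2 is required in probability.

By Cauchy–Schwarz, $\|\Sigma\|\le\max_j\Pr(s_j\ne0)$. So condition 2 holds whenever each latent is active with probability at most $d^{o(1)}/n$, whatever the dependence between latents. The second option in condition 3 allows contexts that are generated by the language itself.

### 3.2 Results

Low-dimensional features cannot recover the latents.

**Fact 3.2.** *If the feature vectors $h(x)$ span at most $r$ dimensions, then $\operatorname{Err}\ge1-\Lambda(r)$.*

Under Assumption 3.1, the true conditional probabilities and the true logits therefore both have error $1-o(1)$.

Our constructions need a backbone that can compute the required codes. Call it *expressive* if its output dimension is at least $2d+2$ and it can realize every map from contexts to the unit sphere with an arbitrarily small Jacobian in $\psi$. A normalized embedding table is expressive. So is a positively homogeneous network that can interpolate at points of differentiability, followed by normalization, because scaling up its weights shrinks the Jacobian (compare [13]). Expressiveness is used only to construct models.

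**Proposition 3.3.** *Suppose Assumption 3.1 holds, $\sigma=\mathrm{ReLU}^p$, and the backbone is expressive. With high probability:*

*(a) For every $m\ge2d$, some saturated model has $\operatorname{Err}=1-o(1)$ and $\Psi\le Cd\log^2d$.*

*(b) If every $s\in\mathcal S$ has at most $k\le d$ nonzero entries, then for every $m\ge2n$ some saturated model has $\operatorname{Err}=0$ and $\Psi\le Ck^{1/p}n^{1-1/p}\log d$.*

The model in (a) is the logit table: its neurons hold the positive and negative parts of the logits. The neurons in (b) hold the latents.

## 4 Flatness Forces a Linear Representation of the Latents

**Main intuitions.** Let $K$ be the second moment of the part of $s$ that the features fail to explain linearly. If the features predict every logit, then $K$ vanishes on the $d$ random rows of $A$, up to centering. For a fixed $K$ with $\Omega(n)$ large eigenvalues, even approximate vanishing has probability $e^{-\Omega(nd)}$. A representation that fits the logits and hides the latents must therefore hold about $nd$ bits of information on $A$.

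A flat model of width $O(n)$ cannot hold that many. Its activations can be rounded at random so that about $\Psi$ neurons are active in each context. Moreover, $O(n)$ weighted contexts determine $K$ up to a constant factor. So about $n\Psi$ bits describe $K$, ignoring logarithms, and the threshold is $\Psi\approx d$.

To make this precise, let the rows of $O\in\mathbb R^{(d-1)\times d}$ be an orthonormal basis of $\mathbf 1^\perp$. Put $B=OA/\sqrt{d-1}$ and
$$J(M,t)=\Big\lceil \frac{(n+M)\big(t\log(d(n+M))+\log|\mathcal S|\big)}{d}\Big\rceil .$$

**Lemma 4.1 (Sparse codes that fit the logits fit the latents).** *Let $d\ge40$. With probability at least $1-1/d$ over $A$, the following holds for all integers $M,t\ge1$. Let $(g,s)$ be any random pair with $s\in\mathcal S$, $g\in\mathbb Z^M$ and $\|g\|_1\le t$. Let $G$ be any event, and let $U$ be any matrix with columns of norm at most $1$. Then*
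$$\min_V\mathbb E\big[1_G\|s-Vg\|^2\big]\le18\,\mathbb E\big[1_G\|Bs-Ug\|^2\big]+C\Lambda(J(M,t)).$$

Our main bound does not require saturation. Define
$$\Delta(\theta)=\mathbb E\min\big\{1,\operatorname{Var}_y\big(\log f_\theta(x)_y-\beta(As(x))_y\big)\big\},$$
where $y$ is uniform on the vocabulary, and
$$\omega_\kappa(\theta)=\Pr_x\big(f_\theta(x)\notin[\tfrac1{\kappa d},\tfrac12]^d\big).$$
The first quantity is the error in the logits. The second is the fraction of contexts with extreme predictions. Saturated models have $\Delta=0$, and under Assumption 3.1 they have $\omega_\kappa\le1/d$ for some $\kappa=d^{o(1)}$ (Lemma A.1).

**Theorem 4.2.** *Let $d\ge40$. With probability at least $1-1/d$ over $A$, the following holds simultaneously for every context distribution, every latent map into $\mathcal S$, every model of degree $p$, every $\kappa\ge1$, and every integer $t\ge1$:*
$$\operatorname{Err}_M(\theta)\le C\Big[\Delta(\theta)+\omega_\kappa(\theta)+\sqrt\kappa\,\Big(\frac{\Psi(\theta)}t\Big)^{1/4}+\Lambda(J(M,t))\Big].$$
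*Here $M=m$ if $p=1$, and $M=\min\{m,\lceil t^{p/(p-1)}\rceil\}$ if $p>1$.*

The theorem assumes no sparsity of the latents and no optimality of $\theta$. Its proof uses only the head's contribution to $S$. Together with the logit table, it locates the threshold.

**Theorem 4.3 (Sharpness threshold).** *Suppose Assumption 3.1 holds and $m\le nd^{o(1)}$. Fix $c>0$. With high probability:*

*(a) Every saturated model with $\Psi\le d^{1-c}$ has $\operatorname{Err}=o(1)$, uniformly over such models.*

*(b) If $m\ge2d$, $\sigma=\mathrm{ReLU}^p$ and the backbone is expressive, then some saturated model with $\Psi\le d^{1+o(1)}$ has $\operatorname{Err}=1-o(1)$.*

For ReLU, the threshold is a trace of Hessian of $d^{1/2\pm o(1)}$. For $d^{o(1)}$-sparse latents and $m\ge2n$, Proposition 3.3(b) gives a saturated model with trace $d^{o(1)}$. So the guarantee covers models that are almost $\sqrt d$ times sharper than that one.

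## 5 Wide Flat Models Transfer

When $p>1$, the number $M$ in Theorem 4.2 stays bounded as the width grows. This gives a guarantee at every width.

**Theorem 5.1.** *Suppose Assumption 3.1 holds. Fix $b\in(0,1)$ and assume one of the following:*

- *$p>1$ and $b<(1+\gamma)\dfrac{p-1}{2p-1}$, with $m$ arbitrary;*
- *$p=1$ and $m\le nd^{\zeta}$ for a constant $0\le\zeta<1-b$.*

*Then with high probability, every saturated model with $\Psi\le d^b$ has $\operatorname{Err}_{nd}=o(1)$, uniformly over such models.*

**Corollary 5.2.** *Suppose Assumption 3.1 holds, every $s\in\mathcal S$ has $d^{o(1)}$ nonzero entries, $\sigma=\mathrm{ReLU}^p$, the backbone is expressive, and $m\ge2n$. Assume either that $p>1$ and $\gamma<p/(p-1)$, or that $p=1$ and $m\le nd^\zeta$ for a constant $\zeta<1$. Let $S_m^*$ be the infimum of $S$ over saturated models of width $m$.*

*There is a constant $c>0$ such that, with high probability, every saturated model of width $m$ with $S\le d^cS_m^*$ has $\operatorname{Err}_{nd}=o(1)$.*

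**Comparison with the experiments.** In the setting of Corollary 5.2, three observations of [1] have provable counterparts.

- *Features beat the conditional probabilities.* Flat models have error $o(1)$, while the probabilities have error $1-o(1)$.
- *Larger models are better at the same loss.* Saturated models exist at every width $2d\le m\le nd^{-c}$, and all of them have error $1-o(1)$. Flat models of width $2n$ have error $o(1)$.
- *Adversarial models are sharper.* The large architecture also contains saturated models whose error stays bounded away from zero. Every one of them is polynomially sharper than the optimum.

**Relation to SGD.** Where the limiting flow of [1] applies, it preserves saturation and never increases $S$. Once it enters the region of Theorem 4.3(a) or Theorem 5.1, every later point transfers. It need not converge to a flattest model. We do not prove that it enters this region.

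## 6 Conclusion

On random log-linear languages, sufficient flatness forces a saturated model to encode linearly far more latents than its outputs expose. At widths comparable to the number of latents, the threshold is the sharpness level of a logit table, up to a factor $d^{o(1)}$.

At much larger widths our conditions are only sufficient. For squared ReLU and $\gamma<2$, the threshold for $\Psi$ lies between about $(nd)^{1/3}$ and $d$. Our guarantees concern linear probes on the pre-training distribution, so they do not contain the out-of-distribution Dyck result of [1]. Distribution shift, non-random emission matrices and the global dynamics of SGD remain open.

## References

[1] H. Liu, S. M. Xie, Z. Li, T. Ma. Same pre-training loss, better downstream: implicit bias matters for language models. arXiv:2210.14199.

[2] N. Saunshi, S. Malladi, S. Arora. A mathematical exploration of why language models help solve downstream tasks. ICLR 2021.

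[3] C. Wei, S. M. Xie, T. Ma. Why do pretrained language models help in downstream tasks? NeurIPS 2021.

[4] E. Marconato, S. Lachapelle, S. Weichwald, L. Gresele. All or none: identifiable linear properties of next-token predictors in language modeling. arXiv:2410.23501.

[5] Y. Liu et al. I predict therefore I am. arXiv:2503.08980.

[6] S. Wang. Learning representations through token prediction. arXiv:2608.30072.

[7] S. Du, W. Hu, S. Kakade, J. Lee, Q. Lei. Few-shot learning via learning the representation, provably. ICLR 2021.

[8] N. Tripuraneni, M. Jordan, C. Jin. On the theory of transfer learning: the importance of task diversity. NeurIPS 2020.

[9] H. Chen et al. Nexus: same pretraining loss, better downstream generalization via common minima. arXiv:2604.09258.

[10] Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? ICLR 2022.

[11] L. Ding, D. Drusvyatskiy, M. Fazel, Z. Harchaoui. Flat minima generalize for low-rank matrix recovery. Information and Inference, 2024.

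[12] H. Vardhan, H. Taheri, A. Mazumdar. Flatness and generalization: learning multi-index models with homogeneous neural networks. arXiv:2606.04429.

[13] K. Wen, Z. Li, T. Ma. Sharpness minimization algorithms do not only minimize sharpness to achieve better generalization. arXiv:2307.11007.

[14] Z. Peng, J. Zhang, L. Qi, Y. Gao, Y. Shi. Towards the connection between activation sparsity and flat minima. arXiv:2605.25612.

[15] S. Arora, Y. Li, Y. Liang, T. Ma, A. Risteski. A latent variable model approach to PMI-based word embeddings. TACL, 2016.

[16] N. Elhage et al. Toy models of superposition. 2022.

[17] K. Peng, J. Kleinberg, N. Garg. A testable theory of atomic features. arXiv:2610.05794.

[18] N. Littlestone, M. Warmuth. Relating data compression and learnability. 1986.

[19] J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. SIAM J. Comput., 2012.

[20] B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. Ann. Statist., 2000.

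[21] G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1980–81.

## A Omitted Proofs in Section 3

**Proof of Fact 3.2.** The vectors $Vh(x)$ lie in a subspace of dimension at most $r$. Let $\Pi$ be the projection onto it. Then $\min\{1,\|s-Vh\|^2\}\ge1-\|\Pi s\|^2$, and $\mathbb E\|\Pi s\|^2\le\Lambda(r)$. ∎

**Lemma A.1.** *Under Assumption 3.1, with high probability, $\max_{y,j}A_{yj}^2\le C\log d$ and $\mathbb E\|As\|_\infty^2\le\log^2d$. Moreover, there is $\kappa=d^{o(1)}$ such that every saturated model has $\omega_\kappa\le1/d$.*

*Proof.* The first bound is a union bound over $nd$ Gaussians. For a fixed unit vector $s$, we have $\Pr_A(\|As\|_\infty>\ell)\le2de^{-\ell^2/2}$ and $\mathbb E_A\|As\|_\infty^2\le C\log d$.

If the law of $s$ is independent of $A$, take $\ell=3\sqrt{\log d}$ and apply Markov's inequality to both estimates. Otherwise take $\ell=3\sqrt{\log(d|\mathcal S|)}$ and use a union bound over $\mathcal S$. In both cases $\ell=o(\log d)$, and with high probability the second bound holds and $\Pr_x(\|As\|_\infty>\ell)\le1/d$.

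Let $\kappa=e^{2\beta\ell}$. When $\|As\|_\infty\le\ell$, every conditional probability lies in $[1/(\kappa d),\kappa/d]$. Finally, $\kappa/d\le1/2$ for large $d$. ∎

**Lemma A.2.** *Let $\sigma=\mathrm{ReLU}^p$ and let the backbone be expressive. Suppose $\beta As(x)=\sum_{j=1}^Ig_j(x)v_j$, where $I\le m$, all $g_j\ge0$, and at most $d$ of them are nonzero at each $x$. Suppose $a,b>0$ satisfy*
$$\mathbb E\|g\|^2\le a,\qquad \mathbb E\sum_{j:\,g_j(x)>0}g_j(x)^{2-2/p}\operatorname{Var}_{\Pr(\cdot\mid x)}(v_j)\le b.$$
*Then there is a saturated model with $\Psi\le CI^{1-1/p}a^{1/p}b$ whose nonzero neurons are scaled copies of the $g_j$, with every $g_j$ represented.*

*Proof.* Let $\rho=\lfloor m/I\rfloor$ and define $\xi>0$ by $\xi^{2+2/p}=b/(\rho^2a)$.

We first realize the activations $\xi g_j$. For each $x$, take a polynomial of degree less than $d$ with value $(\xi g_j(x))^{1/p}$ at each active index $j$. Subtract a large multiple of $\prod_{j\text{ active}}(\,\cdot-j)^2$. The result has degree at most $2d$, keeps the prescribed values, and is negative at the other points of $\{1,\dots,I+1\}$.

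Divide all the coefficient vectors by one large number $L$, and pad them to unit vectors $\phi(x)$. The weight vector $L(1,j,\dots,j^{2d},0,\dots,0)$ then produces the activation $\xi g_j$ for $j\le I$, and an inactive neuron for $j=I+1$.

Use $\rho$ copies of neuron $j$, each with output vector $v_j/(\xi\rho)$, and leave the rest inactive. This model is saturated. By formula (1) below, the head contributes at most
$$\rho\xi^2a+p^2\xi^{-2/p}b/\rho=(1+p^2)\rho\xi^2a$$
to $S$. Choose $\psi$ so that the backbone contributes at most $\rho\xi^2a$. Then $S^{1+1/p}\le C\rho^{1/p-1}a^{1/p}b$, and $m/\rho\le2I$ finishes the proof. ∎

**Proof of Proposition 3.3.** Work on the event of Lemma A.1.

(a) Let $z=\beta As$ and $Z=\beta^2\log^2d$. Take $g=(z_+,z_-)$ with vectors $\pm e_y$, so $I=2d$. Since $\operatorname{Var}_{\Pr(\cdot\mid x)}(e_y)\le\Pr(y\mid x)$, Jensen's inequality allows $a=dZ$ and $b=Z^{1-1/p}$. Lemma A.2 gives $\Psi\le CdZ$. Fact 3.2 gives $\operatorname{Err}\ge1-\Lambda(2d)$, which is $1-o(1)$ because $\gamma>1$.

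(b) Take $g=(s_+,s_-)$ with vectors $\pm\beta Ae_j$, so $I=2n$ and $a=1$. Hölder's inequality gives $\sum_{j:s_j\ne0}|s_j|^{2-2/p}\le k^{1/p}$, so we may take $b=Ck^{1/p}\log d$. The probe $s=s_+-s_-$ is exact. ∎

## B Omitted Proofs in Section 4

We use two published results.

**Spectral sparsification [19].** For any finite family $v_j\in\mathbb R^D$, there are weights $w_j\ge0$, at most $4D$ of them nonzero, such that
$$\sum_jv_jv_j^\top\preceq\sum_jw_jv_jv_j^\top\preceq9\sum_jv_jv_j^\top.$$

**Gaussian lower tail [20, Lemma 1].** Let $Y_j$ be independent standard Gaussians, $a_j\ge0$ and $\tau>0$. With probability at least $1-e^{-\tau}$,
$$\sum_ja_jY_j^2\ge\sum_ja_j-2\|a\|_2\sqrt\tau.$$

### B.1 Proof of Lemma 4.1

Fix $M$ and $t$. Write $D=M+n$, $J=J(M,t)$, $\lambda=1/(dD)$ and $R=t^2+1$. Let
$$\mathcal V=\{(g,s):g\in\mathbb Z^M,\ \|g\|_1\le t,\ s\in\mathcal S\}.$$
Then $|\mathcal V|\le(2M+1)^t|\mathcal S|$, and every $v\in\mathcal V$ has $1\le\|v\|^2\le R$.

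For a positive definite $D\times D$ matrix $\Gamma$, let $K(\Gamma)$ be its Schur complement on the last $n$ coordinates:
$$w^\top K(\Gamma)w=\min_{v\in\mathbb R^M}(v,w)^\top\Gamma(v,w).$$
This formula shows that $K(\cdot)$ is monotone and homogeneous. Write $T(K)$ for the sum of the $J$ largest eigenvalues of $K$, or its trace if $J\ge n$.

**Step 1: a finite family.** Let $\varepsilon=\lambda/(4DR)$. Let $\mathcal F$ consist of the matrices
$$\Gamma'=\lambda I+\sum_{j=1}^{4D}w_jv_jv_j^\top,\qquad v_j\in\mathcal V,\quad w_j\in\varepsilon\mathbb Z\cap[0,9R+\varepsilon].$$
This family does not depend on $A$. Each weight has at most $36R^2dD^2+2$ possible values. Hence
$$\tau:=\log(6dM^2t^2|\mathcal F|)\le CD\big(t\log(dD)+\log|\mathcal S|\big)\le CdJ.$$

**Step 2: a union bound.** For $\Gamma'\in\mathcal F$, let $K'=K(\Gamma')$. Obtain $K''$ from $K'$ by setting its $J$ largest eigenvalues to zero. Then $K''\preceq K'$ and $\|K''\|\le T(K')/J$.

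The matrix $OA$ has independent standard Gaussian entries. By the Gaussian lower tail, with probability at least $1-e^{-\tau}$,
$$\operatorname{tr}(BK''B^\top)\ge\operatorname{tr}K''-2\sqrt{\frac{\tau\|K''\|\operatorname{tr}K''}{d-1}}\ge\frac12\operatorname{tr}K''-\frac{2\tau\|K''\|}{d-1}.$$
Since $\operatorname{tr}K'=\operatorname{tr}K''+T(K')$ and $\tau\le CdJ$, this gives
$$\operatorname{tr}K'\le2\operatorname{tr}(BK'B^\top)+C\,T(K').\tag{$*$}$$

Summed over $\mathcal F$ and over all $M,t\ge1$, the failure probabilities total less than $1/(2d)$. Also, $\|B\|_F^2\le2n$ except with probability $e^{-n(d-1)/8}\le1/(2d)$. From now on assume that all these events hold.

**Step 3: compression.** Given $(g,s)$ and $G$, put $v=(g,s)$ and
$$\Gamma_0=\mathbb E[1_Gvv^\top],\qquad\Gamma=\Gamma_0+\lambda I,\qquad K=K(\Gamma).$$
Spectral sparsification gives $v_1,\dots,v_{4D}\in\mathcal V$ and weights $w_j\ge0$ with
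$$\Gamma_0\preceq\sum_jw_jv_jv_j^\top\preceq9\Gamma_0.$$
Taking traces shows that $w_j\le9R$. Round each weight up to a multiple of $\varepsilon$. This adds a positive semidefinite matrix of norm at most $4D\varepsilon R=\lambda$. We obtain $\Gamma'\in\mathcal F$ with $\Gamma\preceq\Gamma'\preceq9\Gamma$, and therefore $K\preceq K'\preceq9K$.

We also have $K\preceq\Sigma+\lambda I$, so $T(K')\le9(\Lambda(J)+1/d)$. Now $(*)$ yields
$$\operatorname{tr}K\le18\operatorname{tr}(BKB^\top)+C(\Lambda(J)+1/d).$$

**Step 4: regression.** Applying the definition of $K$ row by row shows that, for any matrix $H$ with $n$ columns,
$$\operatorname{tr}(HKH^\top)=\min_V\Big\{\mathbb E\big[1_G\|Hs-Vg\|^2\big]+\lambda\|V\|_F^2\Big\}+\lambda\|H\|_F^2.$$
Taking $H=I$ shows that the left side of the lemma is at most $\operatorname{tr}K$. Taking $H=B$ and $V=U$ gives
$$\operatorname{tr}(BKB^\top)\le\mathbb E\big[1_G\|Bs-Ug\|^2\big]+2/d.$$
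Finally, $J\ge n/d$ implies $\Lambda(J)\ge\min\{1,J/n\}\ge1/d$, which absorbs the terms of order $1/d$. ∎

### B.2 Proof of Theorem 4.2

Work on the event of Lemma 4.1, and fix the language, the model, $\kappa$ and $t$. We convert the activations into a sparse integer code, using Maurey's sampling method [21] twice.

Let $q=2p/(p+1)\in[1,2)$. Let $X_0$ be the set of contexts with $f_\theta(x)\in[1/(\kappa d),1/2]^d$. Define
$$\bar u_i=\frac{Ou_i}{\beta\sqrt{d-1}},\qquad\hat u_i=\frac{\bar u_i}{\|\bar u_i\|},\qquad c_i(x)=1_{X_0}(x)\,h_i(x)\|\bar u_i\|,\qquad Q=\sum_i\|c_i\|_{L^q},$$
with $\hat u_i=0$ if $\bar u_i=0$. Also let $\delta(x)=\|Bs(x)-\sum_ih_i(x)\bar u_i\|$. Then $\delta(x)^2$ is $d/(\beta^2(d-1))$ times the variance in the definition of $\Delta$. Hence $\mathbb E\min\{1,\delta^2\}\le C\Delta$.

**Step 1: sharpness bounds $Q$.** Write $f=f_\theta(x)$. The gradients of $\log f_y$ with respect to $u_i$ and $W_i$ are
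$$h_i(e_y-f)\qquad\text{and}\qquad(u_{iy}-\langle f,u_i\rangle)\,\nabla\sigma\,\phi^\top.$$
So the head's contribution to $S$ is
$$\mathbb E\sum_i\Big[h_i^2(1-\|f\|^2)+\|\nabla\sigma(W_i\phi)\|^2\,\|\phi\|^2\operatorname{Var}_f(u_i)\Big].\tag{1}$$
The backbone's contribution is nonnegative.

On $X_0$ we have $\|f\|^2\le1/2$. Since a variance is a minimum of mean squared deviations, we also have
$$\operatorname{Var}_f(u_i)\ge\frac{\|Ou_i\|^2}{\kappa d}\ge\frac{\beta^2\|\bar u_i\|^2}{2\kappa}.$$
When $h_i\neq0$, AM–GM with weights $1/(p+1)$ and $p/(p+1)$ gives
$$h_i^2+|h_i|^{2-2/p}\|\bar u_i\|^2\ge(|h_i|\|\bar u_i\|)^q.$$
Thus $\sum_i\mathbb E|c_i|^q\le C\kappa S$. By Hölder's inequality,
$$Q^q\le C\kappa\,m^{q-1}S=C\kappa\,\Psi^{q/2}.\tag{2}$$

**Step 2: keep $M$ neurons.** We claim that there are indices $i_1,\dots,i_M$ and constant multiples $c'_l$ of $c_{i_l}$ such that
$$\sum_l\|c'_l\|_{L^q}\le Q,\qquad\|e\|_{L^q}\le\frac{2Q}{\sqrt t},\tag{3}$$
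where $e(x)=\|\sum_ic_i(x)\hat u_i-\sum_lc'_l(x)\hat u_{i_l}\|$.

This is immediate if $M=m$ or $Q=0$. Otherwise $p>1$ and $M\ge t^{p/(p-1)}$. Draw the indices independently with probabilities $\|c_i\|_{L^q}/Q$, and set
$$c'_l=\frac{Q\,c_{i_l}}{M\|c_{i_l}\|_{L^q}},\qquad Y_l=c'_l\hat u_{i_l}.$$
Each $c'_l$ has norm $Q/M$, and the mean of $\sum_lY_l(x)$ is $\sum_ic_i(x)\hat u_i$. Symmetrize with independent signs $\epsilon_l$. Averaging over the indices, the signs and $x$, and using $q\le2$, we get
$$\mathbb E\,e^q\le2^q\,\mathbb E\Big\|\sum_l\epsilon_lY_l\Big\|^q\le2^q\,\mathbb E\Big(\sum_l\|Y_l\|^2\Big)^{q/2}\le2^q\sum_l\mathbb E\|Y_l\|^q=(2Q)^qM^{1-q}.$$
Since $1-1/q=(p-1)/(2p)$, some draw satisfies (3).

**Step 3: discard bad contexts.** We may assume $\sqrt\kappa(\Psi/t)^{1/4}\le1$, since otherwise the theorem is trivial. Take any $\eta\in(0,1]$ that is at least this large, and set $L=\sqrt{t\eta}$. Let $G$ be the set of $x\in X_0$ with
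$$\delta(x)\le1,\qquad e(x)\le\sqrt\eta,\qquad\sum_l|c'_l(x)|\le L.$$
Markov's inequality and (3) give
$$\Pr(G^c)\le\omega_\kappa+C\Delta+\frac{5Q^q}{(t\eta)^{q/2}}.$$
We have $\Psi\le t$ and $1\le q\le2$. So by (2), the last term is at most $C\kappa(\Psi/t)^{1/2}/\eta\le C\eta$.

**Step 4: round the activations.** Given $x\in G$, draw $t$ independent vectors in $\mathbb Z^M$. Each equals $\operatorname{sign}(c'_l(x))$ times the $l$-th basis vector with probability $|c'_l(x)|/L$, and equals zero with the remaining probability. Let $g$ be their sum, and put $g=0$ outside $G$. Then $\|g\|_1\le t$, and on $G$ we have $\mathbb E[g\mid x]=(t/L)\,c'(x)$.

Let $U$ have columns $(L/t)\hat u_{i_l}$, whose norms are at most $1$. Given $x\in G$, the vector $Ug$ has mean $\sum_lc'_l(x)\hat u_{i_l}$ and total variance at most $L^2/t=\eta$. Therefore
$$\mathbb E\big[1_G\|Bs-Ug\|^2\big]\le\mathbb E\big[1_G(2\delta^2+2e^2+\eta)\big]\le C\Delta+3\eta.$$

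**Step 5: return to the original features.** Lemma 4.1 provides a matrix $V$ with
$$\mathbb E\big[1_G\|s-Vg\|^2\big]\le C\big(\Delta+\eta+\Lambda(J(M,t))\big).$$
By Jensen's inequality, the same bound holds with $g$ replaced by $\mathbb E[g\mid x]$. On $G$, this conditional mean is a fixed linear function of $h_{i_1},\dots,h_{i_M}$. Outside $G$, the clipped error is at most $1$. Adding $\Pr(G^c)$ and letting $\eta$ decrease to $\sqrt\kappa(\Psi/t)^{1/4}$ completes the proof. ∎

### B.3 Proof of Theorem 4.3

For (a), we may assume $c<1$. Apply Theorem 4.2 with $t=\lceil d^{1-c/2}\rceil$ and with $\kappa$ from Lemma A.1. The first three terms are at most $0$, $1/d$ and $d^{-c/8+o(1)}$. Since $M\le m\le nd^{o(1)}$, we have $J(M,t)\le nd^{-c/2+o(1)}$, so the last term tends to zero by Assumption 3.1.

Part (b) is Proposition 3.3(a). ∎

## C Omitted Proofs in Section 5

**Proof of Theorem 5.1.** Choose $b'\in(b,1)$ that still satisfies the strict inequality assumed for $b$. Apply Theorem 4.2 with $t=\lceil d^{b'}\rceil$ and with $\kappa$ from Lemma A.1. The first three terms are $o(1)$.

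If $p>1$, then $M\le\lceil t^{p/(p-1)}\rceil$, and
$$J(M,t)\le d^{o(1)}\Big(nd^{\,b'-1}+d^{\,b'(2p-1)/(p-1)-1}\Big).$$
If $p=1$, then $J(M,t)\le nd^{\,\zeta+b'-1+o(1)}$.

In both cases $J(M,t)\le nd^{-c}$ for some constant $c>0$ and all large $d$. Hence $\Lambda(J(M,t))=o(1)$. Also $M\le dJ(M,t)\le nd$, so $\operatorname{Err}_{nd}\le\operatorname{Err}_M=o(1)$. ∎

**Proof of Corollary 5.2.** Let $b_0=\gamma(1-1/p)$. By Proposition 3.3(b), a saturated model with $S\le d^cS_m^*$ has
$$\Psi\le d^{\,b_0+2c+o(1)}.$$
If $p>1$, the condition $\gamma<p/(p-1)$ gives both $b_0<1$ and $b_0<(1+\gamma)(p-1)/(2p-1)$. If $p=1$, then $b_0=0<1-\zeta$. In either case, Theorem 5.1 applies with $b=b_0+3c$ once $c$ is small enough. ∎
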